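# Undecidability of the axiomatization problems for groupoids of relations with a primitive positive operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primitive positive formula with two free variables and two binary predicate symbols defines a binary operation on binary relations, and hence a class of groupoids of relations. We prove that no algorithm decides from the formula whether this class is finitely axiomatizable, whether the quasi-variety or the variety it generates is finitely based, or whether the class is itself a quasi-variety or a variety. The same holds for groupoids ordered by inclusion. All these statements follow from one construction, which assigns an operation to a machine. If the machine does not halt, every partially ordered groupoid is representable with this operation. If it halts, all the listed properties fail. The operations constructed use existential quantifiers and are not associative.

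**Keywords:** algebra of relations, primitive positive operation, groupoid, partially ordered groupoid, variety, quasi-variety, finite basis problem, undecidability

## Introduction

An algebra of relations consists of binary relations on a set, together with operations defined on them by logical formulas. The axiomatic study of such algebras was begun by A. Tarski [1], and B. M. Schein [2] developed it for arbitrary collections of operations. The outcome depends strongly on the operations chosen. Composition and intersection give a finitely based variety [3]. Adding the converse destroys finite axiomatizability [4], which also fails for Tarski's full signature [5].

D. A. Bredikhin and his coauthors [6] list five problems that guide the study of any particular class of algebras of relations. The first three ask for axioms. We take them in the decision form, which asks whether finitely many axioms suffice.

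1. Is the class finitely axiomatizable?
2. Is the quasi-variety generated by the class finitely based?
3. Is the variety generated by the class finitely based?
4. Is the class itself a quasi-variety?
5. Is the class itself a variety?

Much of the work on these problems concerns *primitive positive*, or *Diophantine*, operations [7]. Their defining formulas use only conjunction and existential quantification. Whether a given identity holds for such operations is decidable by a graph homomorphism test, as shown by H. Andréka and D. A. Bredikhin [8]. Classes with one binary operation have been treated case by case; see, for example, [9, 10]. The paper [6] examines the 223 quantifier-free binary operations with the help of a computer. It sorts the associative ones into 23 clusters and solves the problems for 18 of them.

It is natural to ask whether this case-by-case work can be replaced by a general criterion, or by a program, that applies to every primitive positive operation. We show that it cannot. Each of the five problems is undecidable for a single binary primitive positive operation, with or without the inclusion order.

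The closest results known to us concern other decision problems. R. McKenzie [11] proved that the finite basis problem for finite algebras is undecidable. R. Hirsch and I. Hodkinson [12] proved that representability of finite relation algebras is undecidable; see [13] for smaller signatures. In those results the input is a finite algebra, whereas here it is the definition of the operation.

The simulation of computations by a single rule is known in database theory [14–16], and we borrow that general idea. In our setting the operation must also generate its own data and preserve them under iteration. Moreover, it must obey no law beyond monotonicity unless the computation halts. We also use three standard devices: coding by rigid graphs [17], step-by-step construction of representations [18], and the ultraproduct argument against finite axiomatizability [5].

## 1. Preliminary

Let $Rel(U)$ be the set of binary relations on $U$. We consider primitive positive formulas without equality, with two free variables and two binary predicate symbols. As in [7], such a formula is recorded by a finite directed graph $G$ with an *input* $s$, an *output* $t$, and edges labelled 1 or 2. A *match* of $G$ in $(\rho_1,\rho_2)$ is a map $\pi$ from the vertices of $G$ to $U$ that sends every edge labelled $i$ into $\rho_i$. The operation defined by $G$ is
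$$F_G(\rho_1,\rho_2)=\{(\pi(s),\pi(t)) : \pi \text{ is a match of } G \text{ in } (\rho_1,\rho_2)\}.$$

An *ordered groupoid* is a groupoid with a partial order for which multiplication is monotone in each argument. For an operation $F$, let $R\{F\}$ be the class of groupoids embeddable in some $(Rel(U),F)$. Let $Q\{F\}$ and $Var\{F\}$ be the quasi-variety and the variety it generates. The classes $R^{\le}\{F\}$, $Q^{\le}\{F\}$ and $Var^{\le}\{F\}$ are defined in the same way from the ordered groupoids $(Rel(U),F,\subseteq)$. A class is *finitely axiomatizable* if it is defined by a first-order sentence.

Let $b$ be an element of an ordered groupoid $A$. Put ${\uparrow}b=\{c:c\ge b\}$ and
$$\langle b\rangle=\{c : c\ge z_1(z_2(\cdots(z_jb)\cdots)) \text{ for some } j\ge0 \text{ and } z_1,\dots,z_j\in A\}.$$
The set $\langle b\rangle$ contains $b$ and is closed upwards and under multiplication on the left. Let $\mathbf K$ be the class of ordered groupoids satisfying all the inequalities
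$$xy\le \bigl(z_1(z_2(\cdots(z_jy)\cdots))\bigr)y,\qquad j=0,1,2,\dots \tag{1}$$
In a member of $\mathbf K$ we have $ab\le cb$ for all $a,b$ and all $c\in\langle b\rangle$.

We use machines with two stacks over $\{0,1\}$. A machine has finitely many states, including distinct states $q_0$ and $q_f$. An *instruction* $(q,\delta,\delta',q')$ changes the state from $q$ to $q'$ and applies the actions $\delta,\delta'$ to the two stacks. The possible actions are stay, $\mathrm{push}_i$ and $\mathrm{pop}_i$ for $i=0,1$. The action $\mathrm{pop}_i$ applies only when the top symbol is $i$. A configuration $(q,\alpha,\beta)$ is *accessible* if it can be reached from some configuration with state $q_0$. The empty word is denoted by $\varepsilon$. We impose two conditions on machines.

* **(M1)** For each pair $q,q'$ there is at most one instruction from $q$ to $q'$, and there is none if $q=q'$ or $q=q_f$. There is an instruction $(q_*,\mathrm{stay},\mathrm{stay},q_f)$.
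* **(M2)** Either no configuration with state $q_f$ is accessible, or $(q_f,\varepsilon,\varepsilon)$ can be reached from $(q_0,\varepsilon,\varepsilon)$. In the second case the machine *halts*.

The set of two-counter machines that run forever from empty counters is not recursively enumerable [19]. Every two-counter machine can be converted effectively into a machine in our sense with the same halting behaviour. First push a marker 0 on each stack, and store the counters as strings of 1's above the markers. Test for zero by popping the marker and pushing it back. On termination, pop the 1's and the markers, and make one idle step to $q_f$. The contents below the markers are never examined, so (M2) holds. Inserting new intermediate states gives (M1).

## 2. Main results

**Theorem.** *There is an algorithm that assigns to every machine $M$ a binary primitive positive operation $F=F_M$ with the following properties.*

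1. *If $M$ does not halt, then $R^{\le}\{F\}$ is the class of all ordered groupoids, and $R\{F\}$ is the class of all groupoids.*
2. *If $M$ halts, then:*
   * (a) *$F$ satisfies a nontrivial identity in one variable;*
   * (b) *no class between $R\{F\}$ and $Var\{F\}$, and no class between $R^{\le}\{F\}$ and $Var^{\le}\{F\}$, is finitely axiomatizable (the end classes included);*
   * (c) *neither $R\{F\}$ nor $R^{\le}\{F\}$ is closed under direct products;*
   * (d) *$Q\{F\}\ne Var\{F\}$.*

**Corollary 1.** *For each of the following properties, the set of primitive positive formulas whose binary operation $F$ has that property is not recursively enumerable, and hence is undecidable.*

1. *$R\{F\}$ is finitely axiomatizable.*
2. *$Q\{F\}$ has a finite basis of quasi-identities.*
3. *$Var\{F\}$ has a finite basis of identities.*
4. *$R\{F\}$ is a quasi-variety.*
5. *$R\{F\}$ is a variety.*

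*The same holds for the ordered versions of these five properties, and for the property that $Q\{F\}$ is a variety.*

**Corollary 2.** *The set of binary primitive positive operations satisfying a nontrivial identity is recursively enumerable but undecidable. The length of a shortest such identity is not bounded by any computable function of the defining formula.*

**Corollary 3.** *Let $T$ be a consistent recursively axiomatized extension of ZFC. There is a binary primitive positive operation that has properties 1–5 of Corollary 1, although $T$ proves none of them.*

## 3. The proof

We construct a graph $G$ with exactly one edge labelled 1. When the second argument of $F_G$ is obtained by repeated squaring, a match of $G$ unfolds into a tree of copies of $G$. This tree contains a binary tree of *cells*, whose addresses represent stack contents. A configuration is represented by an edge from a vertex of one cell to a vertex of another, possibly the same, cell. Further squaring preserves the cells and advances the computation. The computation can reach the edge labelled 1 only by halting.

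Steps 1 and 2 define $G$, and Step 3 derives the consequence of halting. Steps 4–6 construct representations. Step 7 completes the proof.

### Step 1. Colours, moves and links

Let $K$ be a large integer, to be fixed in Step 2. The *palette* is the directed graph with vertices $c_0,\dots,c_K$ and edges
$$c_i\to c_j\qquad (i\ge1,\ j\notin\{i,i+1\}).$$
A vertex $v$ of a directed graph has *colour* $i$, where $1\le i\le K$, if the graph contains a homomorphic image of the palette with edges $c_0\to v$ and $c_i\to v$. To *paint* $v$ from a given palette means to add these two edges.

For every state $q$ and every $j\in\{0,1,2\}$, introduce a *left head* $\ell_q^j$ and a *right head* $r_q^j$. Put $h=\ell^0_{q_f}$ and $h'=r^0_{q_f}$. Heads with upper index 0 will carry configurations. The other heads will force the left and right states to agree.

A *move* is a triple (head, action, head) together with one of four *types* $L_1,L_2,R_1,R_2$. The moves are as follows.

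* Each instruction $(q,\delta,\delta',q')$ gives the move $(\ell_q^0,\delta,\ell_{q'}^0)$ of type $L_1$ and the move $(r_q^0,\delta',r_{q'}^0)$ of type $R_1$.
* For every $q$, every $\delta\in\{\mathrm{stay},\mathrm{push}_0,\mathrm{push}_1\}$ and every $j\in\{1,2\}$, there are moves $(\ell_q^1,\delta,\ell_q^j)$ of type $L_1$ and $(r_q^1,\delta,r_q^j)$ of type $R_1$.
* For the same $q,\delta$ and every $j\in\{0,1,2\}$, there are moves $(\ell_q^2,\delta,\ell_q^j)$ of type $L_2$ and $(r_q^2,\delta,r_q^j)$ of type $R_2$.
* Every head $v$ has the *idle* move $(v,\mathrm{stay},v)$ of every type, except that $h$ has no idle move of type $L_1$.

By (M1), no move of type $L_1$ starts at $h$.

Assign distinct positive multiples $\gamma(\mu)$ of 3 to the moves $\mu$ whose action is a push or a pop. Fix $m\ge\max\gamma(\mu)+2$. For a type $\theta$ and $\iota\in\{1,2\}$, a *$(\theta,\iota)$-strand from $u$ to $v$* is the oriented path
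$$u\leftarrow e\leftarrow d_1\to w_1\leftarrow d_2\to\cdots\to w_{m-1}\leftarrow d_m\to e'\to v .$$
The vertices $w_i$ of all strands are assigned one common colour. Vertices of this colour are called *junctions*. The vertices $e,d_1,\dots,d_m,e'$ are assigned distinct colours reserved for the pair $(\theta,\iota)$. No colours are prescribed for $u$ and $v$.

A *$\theta$-link* consists of a $(\theta,1)$-strand and a $(\theta,2)$-strand with the same ends. A directed graph *contains a $\theta$-link from $u$ to $v$* if it contains a homomorphic image of a $\theta$-link, with these ends, in which the interior vertices have the prescribed colours.

### Step 2. The graph $G$

**Cells.** A *cell* contains all the heads, two *ports* $p_0,p_1$, a vertex $g$, a palette, and the tracks described below. It has the edges $p_0\to g$ and $p_1\to g$, and the *seed edges*
$$\ell^0_{q_0}\to r^0_{q_0},\qquad \ell_q^1\to r_q^1,\qquad \ell_q^2\to r_q^2\quad\text{for all } q.$$
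The palette paints the ports as junctions and paints $g,h,h'$ with three new colours. It also paints the interior vertices of the tracks with their prescribed colours. There are two kinds of tracks.

*Move tracks.* For each move $\mu=(v,\delta,v')$ of type $\theta$ and each $\iota$, take a $(\theta,\iota)$-strand from $v$ to $v'$. If $\delta$ is $\mathrm{push}_i$ or $\mathrm{pop}_i$, delete its junction $w_{\gamma(\mu)}$. For a push, add the edge $d_{\gamma(\mu)}\to p_i$ and call $d_{\gamma(\mu)+1}$ an *anchor*. For a pop, add the edge $d_{\gamma(\mu)+1}\to p_i$ and call $d_{\gamma(\mu)}$ an anchor.

*Code tracks.* Let $B$ be a large integer. For each $(\theta,\iota)$ and each $j\in\{1,\dots,B\}$, take the interior of a $(\theta,\iota)$-strand. Give the vertices of the cell other than heads distinct codes $(\kappa_1(v),\kappa_2(v))\in\{1,\dots,B\}^2$. From both vertices $e,e'$ of the track $(\theta,\iota,j)$, draw edges to all coded vertices $v$ with $\kappa_\iota(v)=j$. To avoid loops, we require $\kappa_\iota(e)\ne j$ and $\kappa_\iota(e')\ne j$ for this track. All cells use the same codes.

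To *hang* a cell at a vertex $v$ means to add edges from all its anchors to $v$. Let $u$ and $v$ be the first and last heads of a move, taken in cells $C$ and $C'$ respectively. The pair $(u,v)$ *realizes* the move in the following cases:

* the action is stay and $C=C'$;
* the action is $\mathrm{push}_i$ and $C'$ is hung at the port $p_i$ of $C$;
* the action is $\mathrm{pop}_i$ and $C$ is hung at the port $p_i$ of $C'$.

The move tracks then give a link of the corresponding type from $u$ to $v$. In the last two cases the port replaces the deleted junction. The code tracks and the idle moves give every vertex of a cell a link of every type to itself, except for type $L_1$ at $h$.

**Blocks.** A *block* consists of a *main* cell $C_0$ and two *auxiliary* cells $C_1,C_2$. Each auxiliary cell has two additional edges, $h\to h'$ and $\ell^0_{q_*}\to h'$.

A vertex of a block is *active* if it is neither a junction nor a right head, or if it is a port of an auxiliary cell. An auxiliary cell *supports* $v$ if it is hung at $v$ and has an edge $g\to v$. We add edges so that $C_1$ supports all active vertices of $C_0$ and $C_2$, and $C_2$ supports all active vertices of $C_1$.

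The edges of a block are called *permanent*, except for the two edges $p_i\to g$ of its main cell. Every permanent edge begins at an active vertex.

**The graph.** The graph $G$ consists of a *frame* and two blocks $D$ and $Z$. The frame has vertices $s,t,s_1,t_1,s_2,t_2$. For $i=1,2$ it has:

* the edge $s_i\to t_i$;
* an $L_i$-link from $s_i$ to $s$;
* an $R_i$-link from $t_i$ to $t$;
* an $R_i$-link from $s$ to $s$.

Each interior vertex of these links is painted from its own private palette, which also belongs to the frame. Hang the main cell of $D$ at $s$. Add an edge from the vertex $g$ of the main cell of $Z$ to $s_1$. Label all edges introduced so far by 2. Finally, add the edge $h\to h'$ in the main cell of $Z$ and label it by 1.

It remains to choose the parameters. Let $\nu$ be the number of vertices of $G$ outside its palettes. This number is independent of $K$ and grows linearly with $B$. Put $K=\nu+4$, which exceeds the number of colours used. Choose $B$ so that $B(B-1)\ge2\nu+5$. A cell has at most $2\nu+5$ vertices, and each vertex to be coded has at least $B(B-1)$ permitted codes. Hence distinct codes can be chosen successively. Thus $G$ is computable from $M$.

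Note that $G$ has no loops and that $s$ and $t$ have no outgoing edges.

### Step 3. The consequence of halting

Put $f(\rho)=F_G(\rho,\rho)$.

**Lemma 1.** *If $M$ halts, there are $n\ge1$ and $k_0\ge n+2$ such that, for all relations $\rho,\sigma$ on any set and all $k\ge k_0$,*
$$F_G(\sigma,f^n(\rho))\subseteq F_G(f^k(\rho),f^n(\rho)). \tag{2}$$

*Proof.* Fix a computation from $(q_0,\varepsilon,\varepsilon)$ to $(q_f,\varepsilon,\varepsilon)$, and let $n\ge 1$ bound its stack heights. Build a finite graph $W$ as follows. Start with a copy of $G$ of *level* $n$. To every edge labelled 2 in a copy of level $j>0$, attach a new copy of level $j-1$, identifying its input and output with the ends of that edge.

Take a match of $G$ in $(\sigma,f^n(\rho))$. It extends to a map $\pi$ on $W$ that sends the edges labelled 2 in copies of level $j$ into $f^j(\rho)$. Let $X_j$ consist of all pairs of vertices of $W$ whose images lie in $f^j(\rho)$. Then $f(X_j)\subseteq X_{j+1}$.

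Call a block *present at time $j$* if its permanent edges lie in $X_j$. We use the following rule.

> **(R)** Let $u$ and $u_1$ be active vertices of blocks present at time $j$. Suppose that, for $i=1,2$, the relation $X_j$ contains the edge $(u_i,v_i)$, an $L_i$-link from $u_i$ to $u$, and an $R_i$-link from $v_i$ to $v$. Then $(u,v)\in X_{j+1}$.

To prove (R), we construct a match of $G$ in $(X_j,X_j)$. Map the frame using the given edges and links, together with the links from $u$ to itself in its cell. Let $J$ be the auxiliary cell supporting $u$, and let $J'$ be the other auxiliary cell of the same block. Map the cells $C_0,C_1,C_2$ of $D$ onto $J,J',J$, preserving the names of vertices. This preserves all edges of $D$ and the edges from its anchors to $s$. Map $Z$ in the same way, using the cell that supports $u_1$. The edge $g\to s_1$ is preserved, and the edge labelled 1 goes to the edge $h\to h'$ of an auxiliary cell. This proves (R).

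*Blocks remain present.* Let $(u,v)$ be a permanent edge of a block present at time $j$. If $u\ne h$, apply (R) with $u_1=u_2=u$ and $v_1=v_2=v$. If $u=h$, then its cell is auxiliary and $v=h'$. In this case take $u_1=\ell^0_{q_*}$ instead. Thus the blocks of a copy of level $j$ are present at all times from $j$ onwards.

*Cells remain attached.* Let $C(\varepsilon)$ be the main cell of $Z$ in the copy of level $n$. For $|\alpha|<n$, let $C(\alpha i)$ be the main cell of $D$ in the copy attached to the edge $p_i\to g$ of $C(\alpha)$. This cell is hung at that port.

If its copy has level $j$, the edges from its anchors to the port lie in $X_j$. By (R), such an edge passes from one time to the next whenever the port has $R_1$- and $R_2$-links to itself. At time $j$, these links are supplied by the frame of the attached copy. From time $j+1$ onwards, they are supplied by $C(\alpha)$. Consequently, for all $j\ge n$, every realization of a move among the cells $C(\alpha)$ gives a link in $X_j$.

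*The computation is carried out.* Write $v(\alpha)$ for the head $v$ of $C(\alpha)$. Call a pair *eventual* if it lies in $X_j$ for all $j$ above a bound depending only on $M$ and the fixed computation. Seed edges are eventual.

All pairs $(\ell_q^i(\alpha),r_q^j(\beta))$ with $i,j\in\{1,2\}$ are eventual, by induction on $|\alpha|+|\beta|$. For $\alpha=\beta=\varepsilon$, apply (R) to the two seed edges of state $q$ with upper indices 1 and 2. Otherwise delete the last letter of one address, and apply (R) to the pairs with upper indices $(1,1)$ and $(2,2)$ at the shorter addresses. Use push moves on that side and stay moves on the other.

Now $(\ell_q^0(\alpha),r_q^0(\beta))$ is eventual for every configuration $(q,\alpha,\beta)$ of the fixed computation. The first such pair is a seed edge. Each later one follows by (R), with the preceding pair as $(u_1,v_1)$ and with $(u_2,v_2)=(\ell_q^2(\alpha),r_q^2(\beta))$.

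The last pair is the edge labelled 1 in the copy of level $n$. Hence the original match is also a match in $(f^k(\rho),f^n(\rho))$ for all sufficiently large $k$. The bound on $k$ does not depend on $\rho$, $\sigma$ or the match. ∎

### Step 4. The graph associated with an ordered groupoid

Let $A$ be an ordered groupoid. Let $H$ be an acyclic directed graph, called the *base*, in which every edge $(u,v)$ carries an upward closed set $\Lambda(u,v)\subseteq A$. We extend $H$ in countably many stages to a graph $\Gamma$ whose edges also carry such sets.

At each stage, consider every edge $(u,v)$ created at the preceding stage, and every pair $(a,b)$ with $ab\in\Lambda(u,v)$. Attach a new copy of $G$ with input $u$ and output $v$. We call $(a,b)$ its *parameters*, and we call it the *home copy* of its new vertices. Then add as edges all computation pairs among the vertices constructed so far. These pairs are defined next.

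The main cell of every block $Z$ has *address* $\varepsilon$. If the main cell of a block $D$ is hung at the port $p_i$ of a cell with address $\alpha$, then it has address $\alpha i$. All other cells have no address. A left head $u$ and a right head $v$ form a *computation pair* in the following cases:

* neither of their cells has an address;
* both cells have addresses, and $u=\ell_q^i$, $v=r_q^j$ with $i,j\in\{1,2\}$;
* the cells have addresses $\alpha,\beta$, the heads are $u=\ell_q^0$, $v=r_q^0$, and $(q,\alpha,\beta)$ is accessible.

For a copy with parameters $(a,b)$, the sets $\Lambda$ are assigned as follows.

* Its frame edges carry ${\uparrow}b$.
* Its edge labelled 1 carries ${\uparrow}a\cup\langle b\rangle$ if this edge is a computation pair, and ${\uparrow}a$ otherwise.
* Every other edge beginning in one of its cells carries $\langle b\rangle$.

By (M2), an edge labelled 1 can be a computation pair only if $M$ halts.

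A *cell vertex* of $\Gamma$ is a vertex belonging to a cell of its home copy. Since $s$ and $t$ have no outgoing edges in $G$, the construction has the following properties.

**(F1)** There are no loops. All edges leaving a base vertex are base edges. The edges leaving any other vertex, except a left head, are exactly those in its home copy.

**(F2)** Right heads, junctions other than ports, and the vertices $t_1,t_2$ have no outgoing edges. Hence they are never inputs of copies, and no cell is hung at them. Every edge leaving a left head ends at a right head. Such an edge is a computation pair, except possibly when it is an edge labelled 1.

**(F3)** A cell vertex other than a left head has edges to at most one right head. Indeed, such an edge is an end edge of a move track or an edge painting $h'$. No cell vertex has an edge to a vertex $t_1$ or $t_2$.

**(F4)** If $C'$ is hung at the port $p_i$ of $C$, then either neither cell has an address, or $C$ and $C'$ have addresses $\alpha$ and $\alpha i$. Here we use that an auxiliary cell is hung at no ports except those of the other auxiliary cell of its block.

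### Step 5. Colours and links in $\Gamma$

**Lemma 2.** *Every homomorphism of the palette into $\Gamma$ maps it onto one of the constructed palettes and preserves the names of its vertices. Consequently, the colours in $\Gamma$ are exactly those assigned by painting.*

*Proof.* Any two vertices of the palette are adjacent, so the homomorphism is injective. The vertex $c_K$ has edges to all the others. Its image is not in the base, because the base is acyclic and the palette contains cycles. By (F2), its image is not a head. By (F1), the whole image therefore lies in one copy of $G$, counting its input and output.

Every vertex of the palette has at least $K-2=\nu+2$ in-neighbours. A vertex of the copy outside its palettes has at most two in-neighbours in those palettes, and at most $\nu-1$ others in the copy. So the image lies in the union of the palettes of the copy. There are no edges between different palettes, and hence the image is a single palette.

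Finally, the palette has no nontrivial automorphism. The vertex $c_0$ is its only vertex without outgoing edges, and the missing edges between distinct vertices among $c_1,\dots,c_K$ form a directed path. ∎

**Lemma 3.** *If $\Gamma$ contains a $\theta$-link from $u$ to $v$, then at least one of the following holds.*

(i) *The vertices $u,v$ are the ends of a $\theta$-link in the frame of a copy.*

(ii) *Both are cell vertices, and the last edge $e'\to v$ of each strand begins in the cell of $v$. Moreover, either $u=v$ and this vertex is not a head, or $(u,v)$ realizes a move of type $\theta$.*

*Proof.* Consider one strand of the link. By Lemma 2, the image of $d_i$ is the vertex $d_i$ of a frame strand or a track with the same pair $(\theta,\iota)$.

If the image of $w_i$ is not a port, then the images of $d_i$ and $d_{i+1}$ are its two neighbours in a single frame strand or track. This follows from (F1) and (F2).

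If the image of $w_i$ is a port, then the images of both $d_i$ and $d_{i+1}$ are former neighbours of deleted junctions. Thus
$$i\in\{\gamma(\mu),\gamma(\mu)+1\},\qquad i+1\in\{\gamma(\mu'),\gamma(\mu')+1\},$$
where $\mu,\mu'$ are the moves of their tracks. The numbers $\gamma$ are distinct multiples of 3, so $\mu=\mu'$ and $i=\gamma(\mu)$. One of the two images has an edge to the port of its own cell specified by $\mu$. The other is an anchor of a cell hung at that port.

It follows that the images of $d_1,\dots,d_m$ follow a frame strand, an uncut track, or the two halves of a move track joined at a port. Neither $d_1$ nor $d_m$ is an anchor. So the images of $e$ and $e'$ are the corresponding vertices of that same frame strand or track.

If either strand of the link follows a frame strand, we obtain (i). Otherwise, if either follows a move track, $(u,v)$ realizes that move. If both follow code tracks, then $u$ and $v$ are coded vertices of one cell with equal codes, so $u=v$. In these last two cases we obtain (ii). ∎

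### Step 6. The representation

For $a\in A$, let $P(a)$ be the set of edges $(u,v)$ of $\Gamma$ with $a\in\Lambda(u,v)$.

**Lemma 4.** *If $M$ does not halt, or if $A\in\mathbf K$, then $P(ab)=F_G(P(a),P(b))$ for all $a,b\in A$.*

*Proof.* If $(u,v)\in P(ab)$, the copy attached to $(u,v)$ with parameters $(a,b)$ gives the required match.

Conversely, take a match of $G$ in $(P(a),P(b))$. Let $u,v,u_i,v_i$ be the images of $s,t,s_i,t_i$. We must show that $(u,v)$ is an edge with $ab\in\Lambda(u,v)$. For each $i\in\{1,2\}$ there are two possibilities.

**(A$_i$)** *The vertex $u_i$ is not a cell vertex.* By Lemma 3, $(u_i,u)$ is the pair $(s_i,s)$ of some copy. The only edge leaving $s_i$ goes to $t_i$, so $v_i$ is the vertex $t_i$ of that copy. This vertex is neither a cell vertex nor an input. Lemma 3 now shows that $v$ is the output of the same copy. Thus $(u,v)$ is the edge to which that copy is attached.

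**(B$_i$)** *The vertex $u_i$ is a cell vertex.* Then the $L_i$-link satisfies Lemma 3(ii). By (F3), $v_i$ is not a vertex $t_i$. Hence either $v_i=v$, or $(v_i,v)$ realizes a non-idle move of type $R_i$.

*Case 1: (A$_1$) holds.* Let $G'$ be the copy in question, with parameters $(a',b')$. Then $a'b'\in\Lambda(u,v)$. The edge $(u_1,v_1)$ belongs to the frame of $G'$, so $b\ge b'$.

The only vertex with the colour of $g$ and with an edge to $u_1$ is the vertex $g$ of the main cell of $Z$ in $G'$. By Lemma 2, the match sends the palette of the main cell of $Z$ onto the palette of that cell. It therefore sends $h,h'$ to the vertices $h,h'$ of that cell. So $a$ belongs to the set carried by the edge labelled 1 in $G'$.

Thus either $a\ge a'$, or $M$ halts and $a\in\langle b'\rangle$. In the latter case $A\in\mathbf K$ by hypothesis. In both cases $a'b'\le ab'\le ab$, whence $ab\in\Lambda(u,v)$.

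*Case 2: (B$_1$) holds.* Let $(a',b')$ be the parameters of the home copy of $u$. The last edges of the $L_1$-link begin at track vertices in the cell of $u$. Hence $b\in\langle b'\rangle$, and so $ab\in\langle b'\rangle$. It now suffices to show that $(u,v)$ is an edge when $u$ is not a left head, and a computation pair when $u$ is a left head.

Suppose first that $u$ is not a left head and that $(u,v)$ is not an edge. Then (B$_2$) holds. Non-idle moves of types $L_1,L_2$ join left heads, so $u_1=u_2=u$. Since each $(u,v_i)$ is an edge, $v_i\ne v$. Therefore $v_1$ is a right head with upper index 0 or 1, and $v_2$ is a right head with upper index 2. The vertex $u$ has edges to both, contrary to (F3).

Now let $u$ be a left head. Then $(u_1,u)$ realizes a move of type $L_1$, so $u_1$ is a left head other than $h$. By (F2), $(u_1,v_1)$ is a computation pair. Hence $v_1$ and $v$ are right heads, and $(v_1,v)$ realizes a move of type $R_1$, possibly idle. By (F4), the cells of $u,u_1,v_1,v$ either all have addresses or all lack them. In the second case $(u,v)$ is a computation pair. So assume that they all have addresses.

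The heads $u$ and $v$ have the same state. Indeed, every edge leaving a left head in a cell with an address joins heads of the same state. Under (A$_2$), this applies directly to $(u,v)$. Under (B$_2$), it applies to $(u_2,v_2)$ by (F4), and moves of types $L_2,R_2$ preserve states. Denote the common state of $u$ and $v$ by $q'$.

Moves of types $L_1,R_1$ preserve whether the upper index is zero. If the upper indices of $u_1,v_1$ are nonzero, so are those of $u,v$, and we are done.

Otherwise $(u_1,v_1)$ represents an accessible configuration $(q,\alpha,\beta)$. If $q=q'$, both moves are idle by (M1), and $(u,v)=(u_1,v_1)$. If $q\ne q'$, both moves come from the unique instruction from $q$ to $q'$. By (F4), the addresses of the cells of $u,v$ are obtained by applying this instruction to $\alpha,\beta$. The resulting configuration is accessible, so $(u,v)$ is a computation pair. ∎

### Step 7. The operation $F_M$

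Let $N$ be one more than the number of vertices of $G$. Call a relation $\sigma$ *large* if there are $x_1,\dots,x_N$ with $(x_i,x_j)\in\sigma$ for all $i<j$. Define
$$F(\rho,\sigma)=\begin{cases}F_G(\rho,\sigma)&\text{if }\sigma\text{ is large},\\ \varnothing&\text{otherwise.}\end{cases}$$
This is the operation $F_M$. It is primitive positive: its graph is the disjoint union of $G$ and a transitive tournament on $N$ vertices with edges labelled 2. The empty relation is a zero for $F$.

For $A_0\subseteq A$, take as the base a disjoint union of transitive tournaments on $N$ vertices, one for each $a\in A_0$. Let all edges of the tournament for $a$ carry ${\uparrow}a$. Then
$$P(c)\text{ is large}\iff c\ge a\text{ for some }a\in A_0. \tag{3}$$
The implication from right to left is clear. For the converse, suppose that $P(c)$ contains no base edge and that $x_1,\dots,x_N$ witness its largeness. These vertices are distinct, since $\Gamma$ has no loops. The vertex $x_1$ is not in the base. It is not a left head, since $x_2$ has an outgoing edge. By (F1), it has fewer than $N-1$ out-neighbours, a contradiction.

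Take $A_0=A$. Then every $P(a)$ is large, so $F$ agrees with $F_G$ on these relations. Since the sets $\Lambda$ are upward closed, $a\le b$ implies $P(a)\subseteq P(b)$. The converse follows by considering a base edge carrying ${\uparrow}a$. Under either hypothesis of Lemma 4, $P$ is therefore an embedding of ordered groupoids.

Every groupoid can be ordered by equality, so this proves **statement 1**. It also proves, for every $M$, that
$$\mathbf K\subseteq R^{\le}\{F\}. \tag{4}$$

Assume from now on that $M$ halts, and take $n,k_0$ from Lemma 1. Define terms in one variable $y$ by
$$y_0=y,\qquad y_{j+1}=y_jy_j,\qquad \tau_k=y_ky_n .$$
Evaluate them in $(Rel(U),F)$, and let $k\ge k_0$. If $y_{k+1}\ne\varnothing$, then $y_0,\dots,y_k$ are large, and $y_j=f^j(y)$ for $j\le k+1$. Applying (2) for $k$ and for $k+1$ gives $\tau_k=\tau_{k+1}$. Since $\varnothing$ is a zero, $F$ satisfies both
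$$y_{k+1}\tau_k=y_{k+1}\tau_{k+1} \tag{5}$$
and
$$\tau_k=\tau_{k+1}\ \vee\ y_{k+2}=y_{k+1}. \tag{6}$$
Identity (5) proves **statement 2(a)**.

**Statement 2(b).** For $k\ge k_0$, let $A_k=\mathbb Z\times\{0,1\}$. Put $(i,\xi)\le(j,\eta)$ when $i=j$ and $\xi\le\eta$, and define
$$(i,\xi)(j,\eta)=\begin{cases}(j+1,0)&\text{if } i-j=k+1-n,\\ (j+1,\eta)&\text{otherwise.}\end{cases}$$
This ordered groupoid satisfies every inequality (1) whose index differs from $k+1-n$.

For $y=(0,1)$ we have $y_j=(j,1)$, $\tau_k=(n+1,1)$ and $\tau_{k+1}=(n+1,0)$. The two sides of (5) are therefore $(n+2,1)$ and $(n+2,0)$. So $A_k\notin Var^{\le}\{F\}$, and its groupoid reduct is not in $Var\{F\}$.

A nonprincipal ultraproduct of the $A_k$ satisfies all the inequalities (1). By (4), it belongs to $R^{\le}\{F\}$, and its reduct belongs to $R\{F\}$. The complement of a finitely axiomatizable class is closed under ultraproducts. This proves 2(b).

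**Statement 2(c).** Fix $k\ge k_0$. Let $A=\{0,1,2,\dots\}$, with multiplication $i\cdot j=j+1$ and ordered by equality. Then $A\in\mathbf K$, so $A$ is representable by (4). At $y=0$ the second equality in (6) fails.

Now construct $\Gamma$ for this $A$ with $A_0=\{0,\dots,k-1\}$, and let $U$ be its vertex set. By (3), $P(j)$ is large exactly when $j<k$. Put $y=P(0)$ in $(Rel(U),F)$. Lemma 4 gives $y_j=P(j)$ for $j\le k$, whereas $y_{k+1}=\varnothing$. Since $n+1<k$,
$$\tau_k=P(n+1)\ne\varnothing=\tau_{k+1}.$$
Thus the first equality in (6) fails.

Both equalities fail at the element $(0,P(0))$ of $A\times(Rel(U),F)$. This product is therefore not representable, with or without its order. This proves 2(c).

**Statement 2(d).** If $yy=y$ in $(Rel(U),F)$, then $xy\subseteq y$ for every $x$. This is clear for $y=\varnothing$. Otherwise $y$ is large and $f(y)=y$, so it follows from (2). Consequently $F$ satisfies
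$$(yy=y\ \wedge\ zz=z\ \wedge\ xy=z\ \wedge\ xz=y)\ \Rightarrow\ y=z. \tag{7}$$

Let $A=\mathbb Z\cup\{*\}$, with the usual order on $\mathbb Z$ and with $*$ incomparable to all integers. Put $*\cdot i=i-1$ for $i\in\mathbb Z$, and $uv=v$ in all other cases. Then $\langle i\rangle=\mathbb Z$ and $\langle *\rangle=\{*\}$, so $A\in\mathbf K$. Reduction of the integers modulo 2 gives a homomorphic image of the groupoid $A$. In this image (7) fails at $x=*$, $y=0$, $z=1$. The image thus belongs to $Var\{F\}$ but not to $Q\{F\}$.

The Theorem is proved. ∎

*Proof of Corollary 1.* By the Theorem, each listed property holds for $F_M$ exactly when $M$ does not halt. An enumeration of the formulas with that property would therefore give an enumeration of the two-counter machines that run forever. ∎

*Proof of Corollary 2.* Individual identities can be tested effectively [8], so the set is recursively enumerable. By statements 1 and 2(a), it contains $F_M$ exactly when $M$ halts. A computable bound on the length of a shortest identity would reduce membership in this set to finitely many tests. ∎

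*Proof of Corollary 3.* Let $M$ search for a contradiction in $T$. It does not halt, so $F_M$ has properties 1–5. The Theorem is provable in ZFC. A proof in $T$ of any of these properties would therefore give a proof in $T$ that $T$ is consistent. This is impossible by Gödel's second incompleteness theorem. ∎

## Conclusion

None of the five problems, in the decision form stated in the Introduction, admits an algorithmic solution for binary primitive positive operations. No algorithm even separates the operations that represent all ordered groupoids from those for which all five answers are negative.

The operations $F_M$ use existential quantifiers. They are never associative, since each represents the groupoid with multiplication $i\cdot j=j+1$. The result therefore does not concern the five associative conjunctive clusters left open in [6]. We also leave open the exact position of the five problems in the arithmetical hierarchy, and their decidability for a single operation given by a term in composition, intersection and converse.
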